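# Mesh-independent Robin–Schwarz iterations with alternating coefficients for a model elliptic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-overlapping Robin–Schwarz algorithm for distributed control of the Poisson equation, with two subdomains, a straight interface and the five-point scheme. Optimized constant parameters give convergence factors that tend to 1 with the mesh size $h$. We construct two coefficients, each alternating between two values along the interface, for which the factor in the plane is at most $5/7$, for every $h$ and every control cost. No relaxation or acceleration is used. On a bisected square the factor tends to $1/3$ for fixed cost. Conversely, in the plane and for fixed period and cost, equal coefficients cannot beat $1-Ch^{1/2}$, and coefficients in the sector used by Benamou cannot beat $1-Ch^{1/4}$.

## 1 Introduction

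Given a domain $\Omega\subset\mathbb R^2$, data $f,z\in L^2(\Omega)$ and a cost $\nu>0$, consider the minimization of $\|y-z\|^2+\nu\|u\|^2$ subject to $-\Delta y=f+u$, $y\in H^1_0(\Omega)$. If $p$ is the adjoint state, then $w=y+ip/\sqrt\nu$ solves (see [1])
$$-\Delta w-\frac{i}{\sqrt\nu}\,w=g,\qquad g=f-\frac{i}{\sqrt\nu}\,z. \tag{1}$$

We take for $\Omega$ the plane or a rectangle, and discretize (1) by the five-point scheme on the nodes $(mh,jh)$. The column $m=0$ separates the left subdomain $\Omega_1$ from the right subdomain $\Omega_2$. The standard second order normal derivative for $\Omega_1$ is
$$(\partial_1w)_j=\frac{w_{0,j}-w_{-1,j}}h+\frac h2\Big(\frac{2w_{0,j}-w_{0,j-1}-w_{0,j+1}}{h^2}-\frac{i}{\sqrt\nu}w_{0,j}-g_{0,j}\Big).$$
We define $\partial_2$ in the same way, with $w_{1,j}$ in place of $w_{-1,j}$. On the interface, the scheme then reads $\partial_1w+\partial_2w=0$.

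In the Robin–Schwarz algorithm [1, 2, 11], the iterates $w_1^n,w_2^n$ satisfy the scheme inside their subdomains, and on the interface
$$\begin{aligned}\partial_1w_1^n+\ell_1w_1^n&=\lambda^{n-1},\\ \partial_2w_2^n+\ell_2w_2^n&=-\partial_1w_1^n+\ell_2w_1^n,\\ \lambda^n&=-\partial_2w_2^n+\ell_1w_2^n.\end{aligned} \tag{2}$$
We let $\ell_1$ and $\ell_2$ depend on the node. The trace $e^n$ of the error in $w_1^n$ satisfies $e^{n+1}=Te^n$ for a linear operator $T$. The *convergence factor* $\rho$ is the spectral radius of $T$ on square summable traces.

Delourme, Halpern and Nguyen [5] optimized a single constant $\ell_1=\ell_2$ for the symbol $\omega(k)=\sqrt{k^2-i/\sqrt\nu}$, $k\le\pi/h$; see also [4]. Their optimum lies in the well-posedness sector of [1],
$$\mathcal A=\{\ell\in\mathbb C:\ \operatorname{Im}\ell<0,\ \operatorname{Re}\ell+\operatorname{Im}\ell>0\}.$$
The resulting factor, $(\delta^*)^2$ in their notation, is $1-O(h^{1/2})$ without overlap and $1-O(h^{1/3})$ with overlap $h$. For real equations, two constant parameters lower these exponents to $1/4$ and $1/5$ [7]. For complex diffusion with overlap, the exponent is $1/5$ with two Robin parameters and $1/9$ with two-sided Ventcel conditions [6]. All these factors tend to 1. Variable Robin coefficients have been used to follow the variations of the medium [10].

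Mesh-independent factors are known when the diffusion coefficient jumps across the interface [9], or when a relaxation step is added. The closest results are the relaxed Robin–Robin method of Chen, Xu and Zhang [3] and, for control problems, the relaxed substructuring methods of [8].

Our aim is to find out how far (2) can be improved by the choice of $\ell_1,\ell_2$ alone. For $\sigma\in\mathbb C\setminus\{0\}$, we set
$$(\ell_1,\ell_2)=\Big(-\frac{\sigma}{4h},\ \frac{\sigma}{2h}\Big)\ \text{ for odd } j,\qquad(\ell_1,\ell_2)=\Big(\frac{\sigma}{2h},\ \infty\Big)\ \text{ for even } j, \tag{3}$$
where $\ell_2=\infty$ means $w_2^n=w_1^n$. One of these values is far outside $\mathcal A$. The control problem allows this: on a rectangle, subproblems with real coefficients of either sign are well-posed, since the imaginary part of Green's formula forces homogeneous solutions to vanish.

With a suitable $\sigma$, the choice (3) removes the dependence on $h$, both in the plane (Section 3) and on rectangles where $\Omega_1$ is not wider than $\Omega_2$ (Section 4). To our knowledge, this is the first such result for the unrelaxed algorithm with pointwise conditions in a homogeneous medium. Section 5 shows that, in the plane and for bounded periods, one must both take $\ell_1\ne\ell_2$ and leave $\mathcal A$.

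## 2 Reduction to interface matrices

With principal square roots, let
$$\beta=\frac{h^2}{\sqrt\nu},\qquad\zeta(\theta)=4\sin^2\frac\theta2-i\beta,\qquad s(\theta)=\frac12\sqrt{\zeta}\,\sqrt{\zeta+4}.$$
The values of $s$ lie in the fourth quadrant, and
$$|s(\theta)|\ge\frac{2|\theta|}{\pi}\quad(|\theta|\le\pi),\qquad |s(0)|\sim h\nu^{-1/4}\quad(h\to0). \tag{4}$$

Define $\psi$ by $\cosh\psi=1+\zeta/2$ and $\operatorname{Re}\psi>0$, so that $\sinh\psi=s$. In the plane, the error with trace $e^{ij\theta}$ is $e^{ij\theta-|m|\psi}$. Hence, for $\alpha=1,2$, the map $S_\alpha$ from the trace of an error to $h\partial_\alpha$ of that error has symbol $\cosh\psi-e^{-\psi}=s(\theta)$. If $\Omega_\alpha$ has finite width $H_\alpha$, the same computation gives the symbol
$$s_\alpha(\theta)=s(\theta)\coth(\psi H_\alpha/h).$$
Put $\Lambda_\alpha=\operatorname{diag}(h\ell_\alpha)$, $N_\alpha=(S_\alpha+\Lambda_\alpha)^{-1}$ and $F=S_1+S_2$. The algorithm is well-posed when the $N_\alpha$ exist and are bounded, and then
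$$T=R_1R_2,\qquad R_\alpha=I-N_\alpha F. \tag{5}$$
For the choice (3), $N_2$ is the inverse of the restriction to the odd nodes, extended by zero.

In the plane, $q$-periodic coefficients reduce (5) by Fourier transform to $q\times q$ matrices. The basis consists of the restrictions of $e^{ij\theta}$ to the residue classes modulo $q$. The $\Lambda_\alpha$ are diagonal, and $S_1=S_2=S(\theta)$ is circulant with eigenvalues $s(\theta+2\pi m/q)$, $0\le m<q$. The constant vector $\mathbf 1$ belongs to the eigenvalue $s(\theta)$. Both $\rho$ and $\|T^n\|$ are the maxima over $\theta$ of the corresponding quantities for these blocks.

For $q=2$ this is the pairing of modes familiar from red–black smoothers [12]. It also applies on a rectangle of height $\pi$ with $h=\pi/N$, because $(-1)^{j+1}\sin j\theta=\sin j(\pi-\theta)$. There the blocks are indexed by $\theta=kh$, $1\le k\le N/2$. If $k=N/2$, the block is diagonal and only its first entry is present.

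Now take the coefficients (3), and divide $S_\alpha$ and $\Lambda_\alpha$ by $\sigma$, which leaves $T$ unchanged. In the order (odd, even),
$$S_\alpha=\frac12\begin{pmatrix}a_\alpha+b_\alpha&a_\alpha-b_\alpha\\a_\alpha-b_\alpha&a_\alpha+b_\alpha\end{pmatrix},\qquad a_\alpha=\frac{s_\alpha(\theta)}\sigma,\quad b_\alpha=\frac{s_\alpha(\pi-\theta)}\sigma,$$
with $s_\alpha=s$ in the plane. Set $P_\alpha=a_\alpha b_\alpha$ and $d_\alpha=a_\alpha+b_\alpha-1$.

**Lemma 1.** *If $8P_1+d_1\neq0$ and $2+d_2\ne0$, the block $T$ is well defined, and*
$$\det T=\frac{d_1}{8P_1+d_1}\Big(1-\frac{8P_2}{2+d_2}\Big),\qquad\det(I-T)=\frac{4\det F}{(8P_1+d_1)(2+d_2)}. \tag{6}$$
*Its norm is bounded in terms of any upper bound for*
$$|a_\alpha|,\qquad|b_\alpha|,\qquad\frac1{|2+d_2|},\qquad\frac{|d_1|+|\det F|}{|8P_1+d_1|}. \tag{7}$$
*If $S_1=S_2$, then, dropping the index $\alpha$, its characteristic polynomial is*
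$$\mu^2-2\kappa\mu+\kappa(1-W),\qquad\kappa=\frac d{8P+d},\quad W=\frac{8P}{2+d}. \tag{8}$$

*Proof.* Here $\Lambda_1=\operatorname{diag}(-\frac14,\frac12)$ and $N_2=\operatorname{diag}(\frac2{2+d_2},0)$. Direct computation gives
$$\det(S_1+\Lambda_1)=\frac{8P_1+d_1}8,\qquad\det(\Lambda_1-S_2)=\frac{8P_2-2-d_2}8,\qquad\det R_2=\frac{-d_1}{2+d_2}.$$
Since $R_1=N_1(\Lambda_1-S_2)$, the first formula in (6) follows. For the second, write
$$I-T=N_1\big(I+(\Lambda_1-S_2)N_2\big)F.$$
The middle factor has determinant $1/(2(2+d_2))$.

The bound on the norm follows from Cramer's rule for $N_1$ and the identities
$$T=R_2-N_1FR_2,\qquad FR_2=\frac{-d_1F+2\det F\,\operatorname{diag}(0,1)}{2+d_2}.$$
Finally, if $S_1=S_2$, then $\det F=4P$ and $\operatorname{tr}T=1+\det T-\det(I-T)=2\kappa$. ∎

Formula (8) explains the numbers in (3). For the model symbol $s(\theta)=|\theta|$ and $\sigma=\pi$, one has $d=0$, hence $T^2=0$, at every nonzero frequency. It remains to control the departure from this case.

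To pass from eigenvalues to norms, we use the Schur form. A $2\times2$ matrix with spectral radius at most $r$ satisfies
$$\|T^n\|\le r^n+nr^{n-1}\|T\|. \tag{9}$$

## 3 Uniform convergence in the plane

**Theorem 1.** *Let $\Omega=\mathbb R^2$, and take the coefficients (3) with*
$$\sigma=s(\pi)=\tfrac12\sqrt{4-i\beta}\,\sqrt{8-i\beta}.$$
*For all $h>0$ and $\nu>0$, algorithm (2) is well-posed, and*
$$\rho\le\frac57,\qquad\|T^n\|\le C\Big(\frac34\Big)^n\quad(n\ge0),$$
*where $C$ is an absolute constant.*

The second estimate excludes any transient growth of $e^n$, $n\geq1$, that depends on $h$ or $\nu$. Since $s$ is even, it suffices to consider $0\le\theta\le\pi/2$. We write $1/a=1+\xi$ and $1/b=1+\eta$.

**Lemma 2.** *We have $\operatorname{Re}\xi\ge0$, $\operatorname{Re}\eta\ge0$ and $|\xi\eta|\le4/9$.*

*Proof.* Let $c=\sin^2(\theta/2)$. By continuity we may assume $c>0$. Since $\zeta(\pi)=\zeta+4(1-c)$,
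$$1+\xi=\sqrt{z_1}\sqrt{z_2},\qquad z_1=1+\frac{4(1-c)}\zeta,\quad z_2=1+\frac{4(1-c)}{\zeta+4}.$$
Both $z_1$ and $z_2$ have real part at least 1. Let $\phi_1,\phi_2$ be their arguments. The concavity of $\log\cos$ gives
$$\operatorname{Re}(1+\xi)=\sqrt{|z_1z_2|}\,\cos\frac{\phi_1+\phi_2}2\ge\sqrt{\operatorname{Re}z_1\operatorname{Re}z_2}\ge1.$$

Next, $\log z_1=\int_0^{4(1-c)}(\zeta+t)^{-1}dt$ and $|\zeta+t|\ge4c+t$. Therefore $|\log z_1|\le\log(1+\frac{1-c}c)$, and likewise $|\log z_2|\le\log(1+\frac{1-c}{1+c})$. Using $|e^x-1|\le e^{|x|}-1$ and the arithmetic–geometric mean inequality, we obtain
$$|\xi|\le\frac12\Big(\frac{1-c}c+\frac{1-c}{1+c}\Big)=\frac{1-c}{2c}\,\Phi(c),\qquad\Phi(c)=1+\frac c{1+c}.$$
The same arguments apply to $\eta$, with $c$ replaced by $1-c$. Since $\Phi$ is positive and concave,
$$|\xi\eta|\le\tfrac14\Phi(c)\Phi(1-c)\le\tfrac14\Phi(\tfrac12)^2=\tfrac49.\qquad∎$$

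*Proof of Theorem 1.* Put $\gamma=\xi\eta$. Then
$$\frac dP=1-\gamma,\qquad V:=\frac{2+d}P=(2+\xi)(2+\eta)-1=3+2\xi+2\eta+\gamma.$$
By Lemma 2, $a$ and $b$ have positive real part and modulus at most 1. Hence $|2+d|=|1+a+b|\ge1$. Moreover,
$$|8P+d|\ge8|P|,\qquad |d|\le2|P|,\qquad \det F=4P.$$
As $P$ is continuous in $\theta$ and does not vanish, the algorithm is well-posed. The quantities (7), and therefore $\|T\|$, are bounded by absolute constants.

The homography $\gamma\mapsto\kappa=(1-\gamma)/(9-\gamma)$ maps the disc $|\gamma|\le4/9$ onto the disc with diameter $[5/77,13/85]$. So $|\kappa|\le13/85$. Lemma 2 also gives $|V|\ge3$ and $\operatorname{Re}V\ge23/9$. Since $W=8/V$,
$$|1-W|^2=1+\frac{64-16\operatorname{Re}V}{|V|^2}\le1+\frac{208}{81}=\Big(\frac{17}9\Big)^2.$$
By (8), every eigenvalue satisfies
$$|\mu|^2\le\frac{26}{85}|\mu|+\frac{13}{45}.$$
This fails for $|\mu|\ge5/7$, because $25/49>26/119+13/45$. The estimate on $T^n$ follows from (9). ∎

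**Remark.** The infinite value in (3) is only a convenience. For given $h$ and $\nu$, the blocks converge uniformly in $\theta$ as that value tends to infinity. Every sufficiently large finite value therefore gives $\rho<3/4$.

## 4 Asymptotics of the convergence factor on a rectangle

Let $\Omega=\,]-H_1,H_2[\,\times\,]0,\pi[$. We let $h=\pi/N$ tend to zero through values for which $H_1/h$ and $H_2/h$ are integers. For $r\in\mathbb C$, denote by $\varrho(r)$ the largest modulus of the roots of
$$(3\mu-1)^2+4r\mu=0. \tag{10}$$

**Theorem 2.** *Fix $\nu>0$ and $0<H_1\le H_2$. Take the coefficients (3) with $\sigma=2\sqrt2+o(h)$. For small $h$, the algorithm is well-posed and $\|T^n\|\le C(2/3)^n$, with $C$ independent of $h$ and $n$. Moreover,*
$$\lim_{h\to0}\rho=\sup_{k\ge1}\varrho(r_k)\le\frac{\sqrt6+\sqrt2}6<0.65,\qquad r_k=\frac{\tanh(\omega(k)H_1)}{\tanh(\omega(k)H_2)}.$$
*If $H_1=H_2$, the limit is $1/3$.*

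Both $\sigma=s(\pi)$ and $\sigma=2\sqrt2$ are admissible. The latter gives real coefficients that depend neither on $\nu$ nor on the size of the domain.

*Proof.* We first identify the limits of the blocks, and then bound $\varrho(r_k)$.

From $\cosh\operatorname{Re}\psi\ge\operatorname{Re}\cosh\psi=1+2\sin^2(\theta/2)$, we see that $\operatorname{Re}\psi\ge c_0\theta$ on $[0,\pi]$, for some $c_0>0$. Thus $s_\alpha(kh)/s(kh)-1$ is exponentially small in $k$, uniformly in $h$. Consider any sequence of blocks with $h\to0$ and $1\le k\le N/2$. After extraction, one of the following two cases holds.

*(i) $kh\to0$, and $k$ is constant or tends to infinity.* Then
$$\sigma a_\alpha\sim h\,\omega(k)\coth(\omega(k)H_\alpha),\qquad b_\alpha=1+O(k^2h^2)+o(h),$$
and $|a_\alpha|$ is of exact order $kh$. It follows that
$$d_1\sim P_1\sim a_1,\qquad d_2\to0,\qquad P_2\to0,\qquad\frac{\det F}{a_1}\to2(1+r),$$
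where $r=r_k$ if $k$ is constant and $r=1$ otherwise. By Lemma 1 the blocks are eventually well defined and bounded, with
$$\det T\to\frac19,\qquad \det(I-T)\to\frac{4(1+r)}9.$$
The limiting characteristic equation is (10). The product of its roots is $1/9$, so $\varrho(r)\ge1/3$. For $r=1$ the roots are complex conjugate, so $\varrho(1)=1/3$.

*(ii) $kh\to\theta\in\,]0,\pi/2]$.* Let $c=\sin^2(\theta/2)$ and $A(c)=\sqrt{c(1+c)/2}$. Then $a_\alpha\to A(c)$ and $b_\alpha\to A(1-c)$. The function $A$ is concave, with $A(0)=0$ and $A(1)=1$. In the limit, therefore, $P>0$ and
$$0\le d\le2A(\tfrac12)-1=\sqrt{3/2}-1<\tfrac14.$$
So the blocks are eventually well defined and bounded. Also $P-d=(1-a)(1-b)\ge0$, whence $0\le\kappa\le1/9$.

Non-real roots of (8) then have squared modulus $\kappa(1-W)\le1/9$. Real roots are symmetric about $\kappa$, and the value of (8) at $\mu=1/3$ is
$$\frac{16P(1-4d)+4d(2+d)}{9(8P+d)(2+d)}>0.$$
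They too have modulus at most $1/3$.

Since the sequence was arbitrary, for small $h$ all blocks are well defined and uniformly bounded, and $\rho\to\sup_k\varrho(r_k)$.

It remains to bound this supremum. Write $\omega=\omega(k)=\omega'+i\omega''$, where $|\omega''|\le\omega'$. The functions $\cosh(2\omega't)\pm\cos(2\omega''t)$ are nondecreasing for $t\ge0$, so $|\cosh\omega t|$ and $|\sinh\omega t|$ are nondecreasing as well. Hence
$$|1-r_k|=\frac{|\sinh\omega(H_2-H_1)|}{|\sinh\omega H_2|\,|\cosh\omega H_1|}\le1.$$
For $|1-r|\le1$ we have $2|r|^2+|3-r|^2=6+3|1-r|^2\le9$. The Cauchy–Schwarz inequality gives $|r|+|3-r|\le\frac32\sqrt6$.

A root of (10) also satisfies $(3\mu+1)^2=4(3-r)\mu$. By the parallelogram law,
$$9|\mu|^2+1=2|\mu|\big(|r|+|3-r|\big)\le3\sqrt6\,|\mu|.$$
Thus $|\mu|\le(\sqrt6+\sqrt2)/6$, and (9) gives the estimate on $T^n$. ∎

Equation (10) is Young's relation for successive relaxation with parameter $2/3$, with $-r$ in place of the squared Jacobi eigenvalue. At low frequencies, the coupling to the highest grid modes thus plays the part of the relaxation step of [3, 8].

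## 5 Lower bounds for periodic coefficients

In this section $\Omega=\mathbb R^2$, the coefficients are finite and $q$-periodic, and the algorithm is assumed well-posed. The values of the coefficients may depend arbitrarily on $h$. We return to the unscaled matrices of (5).

**Theorem 3.**

*(a) If $\ell_1=\ell_2$, with arbitrary complex values, then*
$$\rho\ge1-4\sqrt{q(1+\log q)\,|s(0)|}.$$
*In particular, $\rho\ge1-Ch^{1/2}$ for fixed $q,\nu$ and small $h$.*

*(b) Let $0<\varphi<\pi/2$, and suppose that $\ell_1,\ell_2$ take their values in*
$$\mathcal C=\{\ell\in\mathbb C:\ |\operatorname{Im}\ell|\le\tan\varphi\,\operatorname{Re}\ell\}.$$
*Then $\rho\ge1-Ch^{1/4}$ for $h\le h_0$, where $C$ and $h_0>0$ depend only on $q,\varphi,\nu$.*

Part (b) covers positive coefficients and the sector $\mathcal A$. Both exponents are attained by constants, as in [5, 7]. Indeed, for small $h$ we have $|\arg s|\le\pi/3$ and $|s(0)|\le|s|\le3$, and for $t>0$,
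$$1-\Big|\frac{s-t}{s+t}\Big|^2=\frac{4t\operatorname{Re}s}{|s+t|^2}.$$
It suffices to take $\ell_1=\ell_2=h^{-1/2}$ in (a), and $\ell_1=h^{-1/4}$, $\ell_2=h^{-3/4}$ in (b).

Both proofs use the fact that a circulant matrix $Q$ has constant diagonal, so that
$$q\operatorname{tr}(DQ)=\operatorname{tr}D\,\operatorname{tr}Q\qquad\text{for diagonal }D. \tag{11}$$
We put $X_\alpha=S^{-1}\Lambda_\alpha$, so that $R_\alpha=(I+X_\alpha)^{-1}(X_\alpha-I)$.

*Proof of (a).* Assume $\rho<1$, and let $t=(1-\sqrt\rho)/(1+\sqrt\rho)\ge(1-\rho)/4$. Since $T=R_1^2$, the eigenvalues of $X_1$ lie in the disc with diameter $[t,1/t]$. So does their mean, which by (11) equals $q^{-2}\operatorname{tr}\Lambda_1\operatorname{tr}S(\theta)^{-1}$. Comparing $\theta=0$ with $\theta=\pi/q$, we get
$$t^2\le\frac{|\operatorname{tr}S(\pi/q)^{-1}|}{|\operatorname{tr}S(0)^{-1}|}.$$
The denominator is at least $1/|s(0)|$, because all its terms lie in one quadrant. By (4), the numerator is at most $q\sum_{n\le q}1/n\le q(1+\log q)$. ∎

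*Proof of (b).* We write $\lesssim$ for inequalities whose constants depend only on $q,\varphi,\nu$. We may assume that $\varphi\ge\pi/6$, that $h$ is small, and that $\varepsilon:=1-\rho\ge h^{1/4}$. We have
$$\begin{aligned}I-T&=2(I+X_1)^{-1}(X_1+X_2)(I+X_2)^{-1},\\ I+T&=2(I+X_1)^{-1}(I+X_1X_2)(I+X_2)^{-1}.\end{aligned}$$
Hence $G=(\Lambda_1+\Lambda_2)^{-1}$ exists. Put $U=G\Lambda_1$ and $K=G\Lambda_1\Lambda_2$. The matrix $(I-T)^{-1}(I+T)$ is similar to
$$Z=GS+US^{-1}\Lambda_2,$$
so the eigenvalues of $Z$ have modulus at most $2/\varepsilon$.

*Step 1: at each node, one coefficient is large and the other is small.* By (11),
$$q\operatorname{tr}Z=\operatorname{tr}G\operatorname{tr}S+\operatorname{tr}K\operatorname{tr}S^{-1}.$$
Taking $\theta=0$ and then $\theta=\pi/q$ gives
$$h^{-1}|\operatorname{tr}K|\lesssim\varepsilon^{-1}+|\operatorname{tr}G|,\qquad|\operatorname{tr}G|\lesssim\varepsilon^{-1}+|\operatorname{tr}K|.$$
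The cone $\mathcal C$ is stable under addition and inversion, so it contains the entries of the diagonal matrices $G$ and $K$. Their traces therefore control their norms, and for small $h$,
$$\|G\|\lesssim1/\varepsilon,\qquad\|K\|\lesssim h/\varepsilon. \tag{12}$$
At each node, the larger of $|h\ell_1|,|h\ell_2|$ is at least $1/(2\|G\|)\gtrsim\varepsilon$. The smaller is at most $2\|K\|\lesssim h/\varepsilon$. Let $\chi\in\{0,1\}^q$ be the indicator of the nodes where $|\ell_1|$ is the larger. Since $h/\varepsilon^2\le h^{1/2}$, we have $U\mathbf1=\chi+O(h^{1/2})$.

*Step 2: the large coefficient is on the same side at every node.* At $\theta=0$,
$$\operatorname{tr}(Z^2)=\operatorname{tr}\big((GS)^2\big)+\operatorname{tr}\big((KS^{-1})^2\big)+2\operatorname{tr}\big((I-U)SUS^{-1}\big).$$
The left side is $O(\varepsilon^{-2})$, and by (12) so are the first two terms on the right. Since $S^{-1}=\mathbf1\mathbf1^{\mathsf T}/(qs(0))+O(1)$, we deduce
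$$|\mathbf1^{\mathsf T}(I-U)SU\mathbf1|\lesssim h/\varepsilon^2\le h^{1/2}.$$
Now $S(0)=S^0+O(h)$, where the fixed matrix $S^0$ is Hermitian positive semidefinite with kernel $\mathbb C\mathbf1$. Thus $\chi^{\mathsf T}S^0\chi\lesssim h^{1/2}$. There are finitely many possible $\chi$, so $\chi$ is constant for small $h$.

Exchanging $\Lambda_1$ and $\Lambda_2$ does not change the spectrum of $T$. We may therefore assume
$$\|\Lambda_1\|\lesssim h/\varepsilon,\qquad|\operatorname{tr}\Lambda_2|\gtrsim\varepsilon. \tag{13}$$

*Step 3: an eigenvalue close to $-1$.* Take $\theta=\sqrt h$, and put $\tau=\sqrt h/\varepsilon\ge h$. The eigenvalues of $S$ have arguments $O(h)$. The one of smallest modulus is $s(\sqrt h)$, which is of exact order $\sqrt h$.

Let $D=(S^*S)^{1/4}$. As $S$ is normal, $D^{-1}SD^{-1}=I+O(h)$. The matrices
$$Y_\alpha=D^{-1}\Lambda_\alpha D^{-1},\qquad B_\alpha=(I+Y_\alpha)^{-1}$$
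have numerical range in $\mathcal C$, and $\|B_\alpha\|\le1$. Consequently $DR_\alpha D^{-1}=I-2B_\alpha+O(h)$. By (13),
$$\|Y_1\|\lesssim\tau,\qquad\|B_2^{-1}\|\ge\|Y_2\|\ge\frac{|\operatorname{tr}\Lambda_2|}{q\,|s(\sqrt h)|}\gtrsim\frac1\tau. \tag{14}$$
The first estimate gives $D(I+T)D^{-1}=2B_2+E$ with $\|E\|\le c_1\tau$, for a constant $c_1>0$.

Consider $M=2B_2+E+2c_1\tau I$. The numerical range of $E+2c_1\tau I$ lies in the disc of centre $2c_1\tau$ and radius $c_1\tau$, which is contained in $\mathcal C\setminus\{0\}$. So $M$ is invertible, and $M^{-1}$ has numerical range in $\mathcal C$. By (14), the smallest singular value of $M$ is $O(\tau)$. Splitting $M^{-1}$ into its Hermitian and skew-Hermitian parts, we get
$$\frac1\tau\lesssim\|M^{-1}\|\le(1+\tan\varphi)\operatorname{Re}\operatorname{tr}M^{-1}.$$
Thus $M$, and with it $I+T$, has an eigenvalue of modulus $O(\tau)$. But all eigenvalues of $I+T$ have modulus at least $\varepsilon$. Hence $\varepsilon\lesssim\sqrt h/\varepsilon$, that is, $\varepsilon\lesssim h^{1/4}$. ∎

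## 6 Illustration and limits

The test case of [5] is the square $]0,\pi[^2$ cut into equal halves, with $\nu=1$. Evaluating the non-overlapping formula of [5] gives a factor per iteration $(\delta^*)^2\approx0.62$ for $h=\pi/80$, and about $0.95$ for $h=\pi/8000$. On the same square, Theorem 2 gives $\rho\to1/3$ for the following coefficients.

| | odd nodes | even nodes |
|---|---|---|
| $\ell_1$ | $-1/(\sqrt2\,h)$ | $\sqrt2/h$ |
| $\ell_2$ | $\sqrt2/h$ | $\infty$ |

These coefficients do not enlarge the stencil, and each iteration still requires one solve per subdomain.

The construction has limits. It is tuned to the scheme, since $2\sqrt2$ is the limit of the discrete symbol at the highest frequency and Theorem 2 assumes this value up to $o(h)$. We do not claim that it is faster than relaxed substructuring methods, which terminate on symmetric decompositions. Unstructured meshes, cross points, and sharp lower bounds for periods that grow with $1/h$ are not treated here.

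## References

[1] J.-D. Benamou. A domain decomposition method with coupled transmission conditions for the optimal control of systems governed by elliptic partial differential equations. *SIAM J. Numer. Anal.*, 33(6):2401–2416, 1996.

[2] J.-D. Benamou and B. Després. A domain decomposition method for the Helmholtz equation and related optimal control problems. *J. Comput. Phys.*, 136(1):68–82, 1997.

[3] W. Chen, X. Xu, and S. Zhang. On the optimal convergence rate of a Robin–Robin domain decomposition method. *J. Comput. Math.*, 32(4):456–475, 2014.

[4] B. Delourme and L. Halpern. A complex homographic best approximation problem. Application to optimized Robin–Schwarz algorithms, and optimal control problems. *SIAM J. Numer. Anal.*, 59, 2021.

[5] B. Delourme, L. Halpern, and B. T. Nguyen. Optimized Schwarz methods for elliptic optimal control problems. In *Domain Decomposition Methods in Science and Engineering XXIV*. Springer, 2018.

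[6] V. Dolean, M. J. Gander, and A. Kyriakis. Closed form optimized transmission conditions for complex diffusion with many subdomains. arXiv:2204.09754, 2022.

[7] M. J. Gander. Optimized Schwarz methods. *SIAM J. Numer. Anal.*, 44(2):699–731, 2006.

[8] M. J. Gander, F. Kwok, and B. C. Mandal. Convergence of substructuring methods for elliptic optimal control problems. In *Domain Decomposition Methods in Science and Engineering XXIV*, pages 291–300. Springer, 2018.

[9] M. J. Gander and T. Vanzan. Heterogeneous optimized Schwarz methods for second order elliptic PDEs. *SIAM J. Sci. Comput.*, 41(4):A2329–A2354, 2019.

[10] Y. Gu and F. Kwok. On the choice of Robin parameters for the optimized Schwarz method for domains with non-conforming heterogeneities. *J. Sci. Comput.*, 2021.

[11] P.-L. Lions. On the Schwarz alternating method III: a variant for nonoverlapping subdomains. In *Third International Symposium on Domain Decomposition Methods for Partial Differential Equations*, pages 202–223. SIAM, 1990.

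[12] U. Trottenberg, C. W. Oosterlee, and A. Schüller. *Multigrid*. Academic Press, 2001.
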